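# Leader or Follower: The Sample Complexity of Value Functions in Bilevel Network Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Neur2BiLO solves bilevel problems by regressing either the leader's or the follower's value on sampled leader decisions. We ask how many samples each target needs in discrete network design, and whether that number grows with the road network. When the number of built links is drawn uniformly, the size of the underlying network is irrelevant. Mean error $\varepsilon$ takes $\exp(\tilde\Theta(1/\varepsilon))$ labels for the follower and $\exp(\tilde\Theta(1/\varepsilon^2))$ for the leader, up to a factor logarithmic in the number of candidate links. The leader's lower bound holds even when the follower's value is a known affine function. We also characterize the training sets that road networks can produce, and find the exact worst-case ratio of the lower-level approximation.

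## 1 Introduction

**A motivating application.** In the *discrete network design problem* (DNDP), a planner chooses which of $n$ candidate links to build, and drivers then settle into an equilibrium. Dumouchelle, Julien, Kurtz and Khalil [10] replace the drivers by a regressor. Their *upper-level approximation* predicts total travel time. Their *lower-level approximation* predicts the potential that the equilibrium minimizes.

For the DNDP, these regressors see only the binary design vector. Training designs are generated by drawing a number of links uniformly and then a random subset of that size. On the Sioux Falls network, 1000 designs give an error of about 5%. Would a much larger city need many more? The two targets could behave differently: new links always weakly lower the potential, but Braess's paradox lets travel time move in either direction.

**Scope of this work.** The guarantees in [10] take the prediction error as given, and the one for the lower-level approximation covers only interdiction problems. We establish the following for the DNDP.

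1. **Sample complexity:** Both targets can be learned from a number of labels independent of the base network and the demands. We determine both exponents up to a factor $\log(1/\varepsilon)$, and they differ quadratically.
2. **Attainable labels:** If one decision may build several links, a single inequality between nested designs describes all possible training sets, up to closure.
3. **Approximation guarantees:** We give the exact worst-case ratio of the lower-level approximation for every slack penalty and every relative prediction error.

## 2 Background

An instance consists of a directed graph with base links and $n$ candidate links, together with finitely many origin-destination (O-D) demands. Link $e$ has travel time $t_e(y_e)=a_e+b_ey_e^d$, where $a_e,b_e\ge0$ and $d\ge1$ is fixed. The Bureau of Public Roads formula used in [10] has $d=4$. The letters $c,C$ denote positive constants depending only on $d$.

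A design $x\in\{0,1\}^n$ builds $|x|$ links. Let $\mathcal Y(x)$ be the set of link flows that route all demands on the available links. The leader's and follower's objectives are
$$F(y)=\sum_e y_et_e(y_e),\qquad f(y)=\sum_e\int_0^{y_e}t_e(v)\,dv .$$
The minimizers of $f$ over $\mathcal Y(x)$ are the *equilibria*, the flows that use only shortest paths, and they all have the same link times [2]. For an equilibrium $y^\star$, the two value functions are
$$V(x)=F(y^\star),\qquad \Phi(x)=f(y^\star).$$
The function $\Phi$ is nonincreasing, and $\Phi\le V\le(d+1)\Phi$. Since $V(x)$ is the demand-weighted sum of shortest-path times, any flow $y$ that routes $r$ times the demands under $x$ satisfies
$$\sum_e t_e(y^\star_e)\,y_e\ \ge\ rV(x).\tag{1}$$

**Assumptions.**

1. The base links alone can route all demands.
2. In Section 3.1, units are chosen so that $V(0)\le1$. Hence $0\le\Phi\le1$ and $0\le V\le d+1$.

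**Value function approximations.** Let $\mathcal X$ be the set of affordable designs. The upper-level approximation minimizes a predictor $\mathrm{NN}^u\approx V$ over $\mathcal X$. The lower-level approximation uses a predictor $\mathrm{NN}^l\approx\Phi$ and a penalty $\lambda\ge0$. With its slack variable eliminated, it minimizes
$$S(x)=\min_{y\in\mathcal Y(x)}\ F(y)+\lambda\max\{0,\ f(y)-\mathrm{NN}^l(x)\}.\tag{2}$$

**Data collection.** Let $\nu$ be the distribution in which $|x|$ is uniform on $\{0,\dots,n\}$ and $x$ is uniform given $|x|$. Equivalently, draw $p$ uniformly from $[0,1]$ and build each link independently with probability $p$.

A learner receives $N$ independent designs from $\nu$, each labeled with both $V$ and $\Phi$. It knows nothing else about the network. Let $N_\Phi(n,\varepsilon)$ be the least $N$ for which some learner predicts $\Phi$ with expected $L^1(\nu)$ error at most $\varepsilon$ on every instance. Define $N_V(n,\varepsilon)$ likewise.

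## 3 Methodology and Results

All proofs are in Appendices A–C.

### 3.1 Sample complexity

**Theorem 3.1.** *For all $n\ge2$ and $0<\varepsilon\le c$,*
$$N_\Phi(n,\varepsilon)\le\exp\Big(\frac C\varepsilon\ln\frac1\varepsilon\Big)\ln n,\qquad N_V(n,\varepsilon)\le\exp\Big(\frac C{\varepsilon^2}\ln\frac1\varepsilon\Big)\ln n .$$
*Conversely,*
$$N_\Phi(n,\varepsilon)\ge e^{c/\varepsilon}\ \text{ if } n\ge1/\varepsilon,\qquad N_V(n,\varepsilon)\ge e^{c/\varepsilon^2}\ \text{ if } n\ge1/\varepsilon^2 .$$
*The lower bounds also hold for learners that choose designs adaptively. The one for $V$ holds on a family of instances that all have the same affine $\Phi$.*

The predictors in the upper bounds depend only on $|x|$ and on a set of links whose size is bounded in terms of $\varepsilon$ and $d$. The sampler of [10] is $\nu$ conditioned on size and cost limits. After conditioning on an event of probability $q$, the upper bounds hold with $q\varepsilon$ in place of $\varepsilon$. The factor $\ln n$ cannot be replaced by a more slowly growing function of $n$.

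**Lower-level target.** We treat the sampler's hidden parameter $p$ as one more input. Every monotone Boolean function then becomes a function of uniform bits with bounded total influence, and a Fourier concentration theorem [13] applies. This step uses only monotonicity, so it also covers knapsack interdiction.

**Upper-level target.** The leader's value is the derivative of the follower's value with respect to the scale of demand. It can therefore be recovered to accuracy $\varepsilon$ from two monotone functions known to accuracy of order $\varepsilon^2$. To show that the square is unavoidable, we build a network with $m$ candidate links that hides an arbitrary Boolean function in $V$ at amplitude of order $m^{-1/2}$, without affecting $\Phi$.

Uniform accuracy is much more expensive.

**Proposition 3.2.** *A learner that predicts $\Phi$, or $V$, with uniform error less than $2^{-d-8}$ and success probability at least $2/3$ on every instance needs more than $e^{n/8}/4$ labels, even adaptively.*

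### 3.2 Attainable labels

In this subsection only, each $x_i$ controls a *project*, meaning a set of candidate links built together. Split the cost of a flow into free-flow time and congestion delay:
$$A=\sum_ea_ey_e,\qquad \beta^{d+1}=\sum_eb_ey_e^{d+1}.$$
Then $F=A+\beta^{d+1}$ and $f=A+\beta^{d+1}/(d+1)$. Giving the two labels of a design $x$ is thus equivalent to giving a pair $A_x,\beta_x\ge0$.

**Theorem 3.3.** *Let $\mathcal D\subseteq\{0,1\}^n$ be labeled by pairs $A_x,\beta_x\ge0$. These labels are a limit of labels of instances with $n$ projects if and only if*
$$A_z-A_x\ \ge\ \beta_x^d(\beta_x-\beta_z)\qquad\text{for all } z\le x \text{ in }\mathcal D.\tag{3}$$
*One O-D pair suffices. If all $A_x,\beta_x$ are positive and (3) is strict for $z\ne x$, the labels are attained exactly.*

### 3.3 Approximation guarantees

Define
$$\gamma(\mu)=1-\frac d{d+1}\left[(1+\mu)\Big(\frac{1+\mu}{d+1+\mu}\Big)^{1/d}-\mu\right],$$
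$$\Gamma(\lambda,\alpha)=\max_{0\le\mu\le\lambda}\ \min\Big\{1-\mu\alpha,\ \gamma(\mu)-\frac{\mu\alpha}{d+1}\Big\}.$$

**Theorem 3.4.** *Suppose $|\mathrm{NN}^l(x)-\Phi(x)|\le\alpha\Phi(x)$ on $\mathcal X$. Every minimizer $\hat x$ of (2) satisfies*
$$V(\hat x)\le\frac{1+\lambda\alpha}{\Gamma(\lambda,\alpha)}\ \min_{x\in\mathcal X}V(x).$$
*For all $\lambda,\alpha\ge0$, equality can occur on three parallel links.*

## 4 Discussion

**Q1: Which approximation is preferable?** The follower's value is easier to learn, but the surrogate needs it to higher accuracy. Since $\gamma(\mu)=1-d/(2\mu)+O(\mu^{-2})$, the best penalty in Theorem 3.4 has order $\alpha^{-1/2}$ and gives ratio $1+\Theta(\sqrt\alpha)$. The upper-level approximation has ratio at most $(1+\alpha)/(1-\alpha)$. Thus the square that favors the lower-level target in learning counts against it in optimization.

**Q2: Does a small validation error justify these guarantees?** No. They require uniform error. Mean error $\varepsilon$ takes $O_\varepsilon(\log n)$ labels on every network, whereas a small constant uniform error can take $2^{\Omega(n)}$.

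**Q3: What do the penalties used in practice guarantee?** For $d=4$ and a perfect predictor, the choices $\lambda=1$ and $\lambda=0.1$ of [10] have worst-case ratios of about $1.71$ and $2.08$. At $\lambda=0$ the ratio is the price of anarchy $1/\gamma(0)\approx2.15$ [15].

**Q4: How far from monotone can the leader's value be?** Take $n=1$, $(A_0,\beta_0)=(1-u,u)$ and $(A_1,\beta_1)=(0,1)$, with $u=(d+1)^{-1/d}$. These labels satisfy (3), and $V(1)/V(0)=1/\gamma(0)$. So the supremum of the Braess ratio over networks with one O-D pair equals the price of anarchy for every $d$. Roughgarden's examples [16] match it up to a constant factor.

**Limitations.** Theorem 3.1 counts labels and does not bound training time. Its constants are too large to explain the measured errors at $n=30$. The gap $\ln(1/\varepsilon)$ is inherited from [13] and would disappear under the Fourier entropy-influence conjecture.

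Our constructions allow $a_e=0$ or $b_e=0$. Limits of equilibria are equilibria, so the lower bounds extend to positive coefficients if labels may carry an arbitrarily small error.

Theorem 3.3 as stated needs projects: with one O-D pair, a single new link can at most double the travel time [14].

## 5 Related Work

**Learning for bilevel optimization.** Regression on the leader's DNDP objective appears in Bagloee et al. [1]. Both approximations studied here are from [10], and Elrefaei et al. [11] develop a graph neural network approach to bilevel value functions. Hertrich and Skutella [12] bound the size of networks for knapsack values. We know of no earlier sample bound for either DNDP value function.

**Learning monotone functions.** Under the uniform distribution, the sample complexity has an exponent of order $\sqrt n$, up to logarithms [4, 6]. Biau [3] studies monotone regression under an assumed influence budget. In our setting the sampler supplies that budget. The encoding of continuous variables by binary digits is due to Bourgain et al. [5], and the concentration theorem to Kelman et al. [13].

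**Selfish routing.** That equilibrium cost is the demand derivative of the potential is known; see [8]. Bounding costs through (1) follows [9, 15], and Chen and Kempe [7] study mixtures of $F$ and $f$ as a model of altruism. Wu and Möhring [18] prove a tight square-root bound on the cost deviation of an approximate equilibrium in one game. Lemma A.3 makes such a deviation occur independently at all $2^m$ designs of one network. Theorem 3.3 is analogous to the convex interpolation conditions of Taylor et al. [17].

## 6 Conclusion

Under a sampler with uniform design size, both DNDP value functions are learnable regardless of the size of the city, and the leader's exponent is essentially the square of the follower's. The sample complexity for single-link designs drawn at one fixed budget remains open.

## A Proofs for Sample Complexity

### A.1 Upper bounds

For $0<r<1$, let $\Phi_r$ be the follower's value when all demands are multiplied by $r$. It is nonincreasing in $x$ and takes values in $[0,1]$.

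**Observation A.1.** $\displaystyle r^dV(x)\le\frac{\Phi(x)-\Phi_r(x)}{1-r}\le V(x)$.

*Proof.* Let $y^\star$ attain $\Phi(x)$ and let $y$ attain $\Phi_r(x)$. Convexity and (1) give
$$\Phi_r(x)\ge\Phi(x)+\sum_et_e(y^\star_e)(y_e-y^\star_e)\ge\Phi(x)-(1-r)V(x).$$
For the other direction, $ry^\star$ routes the scaled demands, and $t_e(sv)\ge r^dt_e(v)$ for $s\in[r,1]$. Hence
$$\Phi(x)-\Phi_r(x)\ge f(y^\star)-f(ry^\star)=\int_r^1\sum_ey^\star_et_e(sy^\star_e)\,ds\ge(1-r)r^dV(x).\qquad\square$$

For $\varphi:\{0,1\}^L\to\{0,1\}$, write $\hat\varphi(T)$ for its Fourier coefficients under the uniform measure, and put $I[\varphi]=\sum_T|T|\hat\varphi(T)^2$. Then $4I[\varphi]$ is the sum, over all bits, of the probability that flipping that bit changes $\varphi$. Theorem 1.3 of [13] gives an absolute constant $K$ such that, for all $\varphi$ and $k$,
$$\sum_{|T|\le k}\hat\varphi(T)^2\ln\frac1{\hat\varphi(T)^2}\le K\sum_{|T|\le k}|T|\ln(|T|+1)\,\hat\varphi(T)^2+K\,I[\varphi].\tag{4}$$

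**Lemma A.2.** *For integers $n,k\ge2$ there is a class $\mathcal H$ of functions $\{0,1\}^n\to[0,1]$, with $\ln|\mathcal H|\le k^{Ck}\ln n$, such that every nonincreasing $h:\{0,1\}^n\to[0,1]$ is within $18/k$ of $\mathcal H$ in $L^1(\nu)$. Each member depends only on $|x|$ and at most $k^{Ck}$ coordinates.*

*Proof.* Assume first that $h$ is Boolean.

*Step 1: Lifting.* Let $p,U_1,\dots,U_n$ be independent and uniform on $[0,1]$, and put $x_i=\mathbf 1[U_i<p]$. Then $x\sim\nu$. Truncate these numbers to $\ell=\lceil\log_2(n^2k)\rceil$ binary digits, giving $\bar p,\bar U_i$, and put $\bar x_i=\mathbf 1[\bar U_i<\bar p]$. The designs $x$ and $\bar x$ can differ only if some $\bar U_i=\bar p$, so
$$\Pr[x\ne\bar x]\le\frac1{nk}.$$
Let $\varphi=h(\bar x)$. This is a Boolean function of $L=(n+1)\ell$ uniform bits.

*Step 2: Influence.* Call $i$ pivotal at a design if flipping coordinate $i$ changes $h$. Differentiating the product measure shows that the expected number of pivotal coordinates at $x$, given $p$, is $-\frac{d}{dp}\mathbb E[h(x)\mid p]$ (the Margulis–Russo formula). Its integral over $[0,1]$ is at most $1$. By Step 1, the expected number at $\bar x$ is at most $2$.

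Fix all but one of $\bar p,\bar U_1,\dots,\bar U_n$. In the remaining number, $\varphi$ is constant or a threshold function. Flipping digit $j$ crosses a given threshold with probability at most $2^{1-j}$, and these probabilities sum to at most $2$. If the remaining number is $\bar U_i$, then $\varphi$ is constant unless $i$ is pivotal at $\bar x$, an event determined by the fixed numbers. Therefore $4I[\varphi]\le2(1+2)$, and $I[\varphi]\le2$.

*Step 3: Sparsification.* The right side of (4) is now at most $K'\ln k$ for an absolute $K'\ge1$. Put $\tau=k^{-K'k}$. Modify the Fourier expansion of $\varphi$ as follows.

- Delete the sets with $|T|>k$. Their squared coefficients sum to at most $2/k$.
- Delete the other sets with $\hat\varphi(T)^2<\tau$. By (4), their squared coefficients sum to at most $K'\ln k/\ln(1/\tau)=1/k$.
- Round the at most $1/\tau$ remaining coefficients toward zero to multiples of $\tau$. This adds squared error at most $\tau\le1/k$.

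The resulting polynomial $Q$ has $\mathbb E(\varphi-Q)^2\le4/k$. Thus $\psi=\mathbf 1[Q\ge1/2]$ satisfies $\Pr[\psi\ne\varphi]\le16/k$. There are at most $(3(L+1)^k/\tau)^{1/\tau}$ possible functions $\psi$, and each reads at most $k/\tau$ bits.

*Step 4: Projection.* Put $\tilde h(x)=\mathbb E[\psi\mid x]$. By Jensen's inequality,
$$\mathbb E|h(x)-\tilde h(x)|\le\Pr[h(x)\ne\psi]\le17/k.$$
Given $x$, the law of $p$ depends only on $|x|$. Given $p$ and $x$, the $U_i$ are independent, with laws determined by $p$ and $x_i$. So $\tilde h$ depends only on $|x|$ and the coordinates whose digits $\psi$ reads.

Finally, a general $h$ is pointwise within $1/k$ of $\frac1k\sum_{j=1}^k\mathbf 1[h\ge j/k]$. Take $\mathcal H$ to consist of all averages of $k$ functions $\tilde h$. The stated bounds follow. $\square$

**Proof of Theorem 3.1, upper bounds.** For $\Phi$, use $\mathcal G=\mathcal H$ with $k=\lceil36/\varepsilon\rceil$.

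For $V$, put $\eta=\varepsilon/(4d(d+1))$ and $k=\lceil144/(\eta\varepsilon)\rceil$. Let $\mathcal G$ consist of the functions $(h_1-h_2)/\eta$, clipped to $[0,d+1]$, with $h_1,h_2\in\mathcal H$. Apply Lemma A.2 to $\Phi$ and $\Phi_{1-\eta}$. By Observation A.1, the distance from $V$ to $\mathcal G$ is at most
$$d(d+1)\eta+\frac{36}{k\eta}\le\frac\varepsilon2.$$

In either case, output the member of $\mathcal G$ with least empirical absolute error. By the standard Hoeffding bound for finite classes, its expected error is at most
$$\frac\varepsilon2+(d+1)\sqrt{\frac{2\ln(2|\mathcal G|)}N}.$$
Taking $N=\lceil8(d+1)^2\varepsilon^{-2}\ln(2|\mathcal G|)\rceil$ proves both bounds. Conditioning $\nu$ on an event of probability $q$ multiplies the approximation error by at most $1/q$. $\square$

### A.2 Lower bounds

**Lemma A.3.** *Let $g:\{0,1\}^m\to\{0,1\}$ be arbitrary, and let $w:\{0,1\}^m\to[0,1]$ satisfy $|w(x)-w(z)|\le\|x-z\|_1/m$. There is an instance with $m$ candidate links and $V(0)\le1$ such that*
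$$\Phi(x)=\ell_1(|x|)+\kappa w(x),\qquad V(x)=\ell_2(|x|)+\kappa w(x)+\theta g(x).$$
*Here $\kappa=2^{-d-5}$. The affine functions $\ell_1,\ell_2$ and the number $\theta\ge c/\sqrt m$ depend only on $m$ and $d$.*

*Proof.* Let $G=\mathbb F_2^{m+1}$, with unit vectors $e_i$, and put
$$\delta=(2^{d+2}m)^{-1/2},\qquad\rho=\int_1^{1+\delta}v^d\,dv .$$

*The network.* Take a butterfly graph with nodes $(i,\sigma)$ for $0\le i\le m+1$ and $\sigma\in G$. For each $\sigma$, layer $i$ has a *straight* link $(i-1,\sigma)\to(i,\sigma)$ and a *cross* link $(i-1,\sigma)\to(i,\sigma+e_i)$. Their times are:

| Layer | Straight link | Cross link |
|---|---|---|
| $1\le i\le m$ | $3/(2m)$ | $y^d/m$ |
| $m+1$ | $\rho$ | $\delta(\delta y)^d$ |

There are three kinds of demand.

1. *Local traffic.* Each cross link in a layer $i\le m$ has its own new origin and destination, with demand $2$. Zero-time links join this origin to the tails of the cross link and of candidate link $i$. Zero-time links also join the heads of those two links to this destination. Candidate link $i$ has time zero and joins two new nodes. This demand has exactly two possible routes, and no demand outside the local traffic of layer $i$ can reach candidate link $i$.
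2. *Background traffic.* Each cross link in layer $m+1$ has demand $1/\delta$ from its tail to its head. There is no alternative route.
3. *Through traffic.* For each $\sigma$, one unit travels from $(0,\sigma)$ to a new node $o'_\sigma$. For each $z\in\{0,1\}^m$, a link of constant time $w(z)/4$ joins $(m+1,\sigma+(z,g(z)))$ to $o'_\sigma$.

The routes of each through demand are indexed by $z$. Route $z$ takes the cross link in layer $i\le m$ exactly when $z_i=1$, and in the last layer exactly when $g(z)=1$.

*The equilibrium.* Fix a design $x$. Send local traffic over its candidate link whenever that link is built, and over its cross link otherwise. Send every through demand along route $x$. Local and background traffic then use shortest routes.

Translations of $G$ are bijections. Hence, in each layer, either every cross link or every straight link carries exactly one unit of through traffic.

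In a layer $i\le m$, the cross links have time $1/m$ if $x_i=1$, and time $2^d/m\ge2/m$ if $x_i=0$. A deviation to route $z\ne x$ therefore loses at least $\|x-z\|_1/(2m)$ in these layers.

In the last layer, all link times lie in $[\delta,\delta(1+\delta)^d]$, so the deviation gains at most $2^d\delta^2=1/(4m)$ there. On the final link it gains at most $\|x-z\|_1/(4m)$. The gains do not exceed the loss, so the flow is an equilibrium.

*The values.* Per element of $G$, the last layer contributes $1+\rho$ to $F$ if $g(x)=0$. It contributes $(1+\delta)^{d+1}=1+(d+1)\rho$ if $g(x)=1$. Its contribution to $f$ is $\frac1{d+1}+\rho$ in both cases. With $\xi=|x|/m$, summing over all links gives
$$\frac{V(x)}{|G|}=\xi+(1-\xi)\Big(2^{d+1}+\frac32\Big)+1+\rho+d\rho\,g(x)+\frac{w(x)}4,$$
$$\frac{\Phi(x)}{|G|}=\frac\xi{d+1}+(1-\xi)\Big(\frac{2^{d+1}}{d+1}+\frac32\Big)+\frac1{d+1}+\rho+\frac{w(x)}4 .$$
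The first expression is at most $2^{d+3}$. Divide all travel times by $2^{d+3}|G|$. This gives the claim with $\theta=2^{-d-3}d\rho\ge2^{-d-3}\delta$. $\square$

**Proof of Theorem 3.1, lower bounds.** Let $m$ be a multiple of $3$ with $6\le m\le n$. Use Lemma A.3 on the first $m$ candidate links, and leave the others isolated. The marginal of $\nu$ on these coordinates is the same sampler in dimension $m$.

The set $W=\{z:m/3\le|z|\le2m/3\}$ has mass at least $1/3$. Each of its points has mass at most $3^{-m/3}/(m+1)$, since $\binom m{m/3}\ge3^{m/3}$. Thus any $N\le3^{m/3}$ observations leave mass at least $1/6$ unobserved.

For $V$, take $w=0$ and a uniformly random $g$. Each observation reveals only one value of $g$. Even with adaptive choices, the unobserved values remain uniform, and any prediction there has expected error at least $\theta/2$. The expected mean error is therefore at least $\theta/12\ge c/\sqrt m$. All these instances have the same affine $\Phi$.

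For $\Phi$, take $g=0$ and choose each $w(z)$ independently and uniformly from $\{0,1/m\}$. The same argument gives error at least $\kappa/(12m)$.

These errors exceed $\varepsilon$ for suitable $m=\Theta(\varepsilon^{-2})$ and $m=\Theta(\varepsilon^{-1})$, respectively, with $m\le n$ under the stated hypotheses. $\square$

For the remark on $\ln n$, consider the $n$ instances with $V=\Phi=1-x_i$. These targets are pairwise at distance $1/3$. If $\varepsilon\le1/12$, a learner therefore identifies $i$ with probability at least $1/2$. Each observation supplies one bit, so $2^N\ge n/2$.

**Proof of Proposition 3.2.** Apply Lemma A.3 with $m=n$ and $g=0$. Compare $w=0$ with
$$w_z(x)=\max\{0,\ 1/4-\|x-z\|_1/n\},$$
where $z$ is uniform on $\{0,1\}^n$. Run the learner on both instances with the same randomness. By Hoeffding's inequality, each design queried in the first run has $w_z>0$ with probability at most $e^{-n/8}$.

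If $N\le e^{n/8}/4$, the runs coincide with probability at least $3/4$. With probability at least $1/12$, they coincide and both succeed. This is impossible, because the targets differ by $\kappa/4=2^{-d-7}$ at $z$. $\square$

## B Proof for Attainable Labels

**Observation B.1.** *Let $(A,\beta)$ belong to an equilibrium under $x$, and let $(A',\beta')$ belong to any $y\in\mathcal Y(x)$. Then $A'-A\ge\beta^d(\beta-\beta')$.*

*Proof.* By (1) and Hölder's inequality,
$$A+\beta^{d+1}\le A'+\sum_eb_e(y_e^\star)^dy_e\le A'+\beta^d\beta'.\qquad\square$$

**Proof of Theorem 3.3.** If $z\le x$, an equilibrium under $z$ lies in $\mathcal Y(x)$. Observation B.1 then gives (3), which is preserved under limits.

For the converse, adding a small multiple of $n+1-|x|$ to each $A_x$ makes (3) strict for $z\ne x$. After a further small perturbation, we may assume that all $\beta_x$ are positive rationals. Write $V_x=A_x+\beta_x^{d+1}$ and $\bar V=\max_xV_x$.

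Choose $D>0$ so that all $s_z=D/\beta_z$ are integers, and let $s=\max_zs_z$. Let $M$ be a large common multiple of the $s_z$, and put
$$\omega=s\bar V/M,\qquad P_z=(n+1-|z|)\,\omega .$$

*The network.* One unit of demand travels from $o$ to $o'$. Take nodes $p_1,\dots,p_{M+s}$ and $q_1,\dots,q_M$, with base links $p_i\to q_i$ of time $D(Dy)^d/M$ for $i\le M$. Add a base link $o\to o'$ of time $\bar V+2(n+1)\omega$. For each $z\in\mathcal D$, add the following constant-time *connectors*:

| Connector | Range | Time |
|---|---|---|
| $q_i\to p_{i+s_z}$ | $1\le i\le M$ | $s_zA_z/M$ |
| $o\to p_r$ | $1\le r\le s_z$ | $P_z+rV_z/M$ |
| $p_{M+r}\to o'$ | $1\le r\le s_z$ | $P_z-rV_z/M$ |

All these times are nonnegative. In each connector of $z$, insert in series one private zero-time link of project $j$ for every $j$ with $z_j=1$. The connector is then passable under $x$ exactly when $z\le x$.

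*The equilibrium.* Fix $x\in\mathcal D$. For each $r=1,\dots,s_x$, send $1/s_x$ units along
$$o\to p_r\to q_r\to p_{r+s_x}\to q_{r+s_x}\to\dots\to p_{M+r}\to o',$$
using the connectors of $x$. Every link $p_i\to q_i$ carries $1/s_x$ and has time $D\beta_x^d/M$. Define node potentials
$$\pi(o)=-P_x,\quad\pi(p_i)=\frac{iV_x}M,\quad\pi(q_i)=\frac{iV_x+D\beta_x^d}M,\quad\pi(o')=V_x+P_x .$$
For $z\le x$, the time minus the potential increase on the three connector types is, respectively,
$$\frac{s_z}M\big(A_z+\beta_x^d\beta_z-V_x\big),\qquad P_z-P_x+\frac{r(V_z-V_x)}M,\qquad P_z-P_x-\frac{r(V_z-V_x)}M .$$
All three vanish for $z=x$. For $z\ne x$, the first is nonnegative by (3), and the others are nonnegative because $P_z-P_x\ge\omega$. The same difference is zero on each $p_i\to q_i$ and nonnegative on $o\to o'$. Hence every used route is shortest.

This equilibrium has congestion delay $\beta_x^{d+1}$ and free-flow time $A_x+2P_x$. Letting $M\to\infty$ proves the approximation claim.

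*Exactness.* The label vectors $(V(x),\Phi(x))_{x\in\mathcal D}$ of instances with one O-D pair and unit demand form a convex cone. Indeed, scaling the times scales the labels, and series composition with shared projects adds them. A strictly feasible vector lies in the interior of this cone's closure. A finite-dimensional convex set contains the interior of its closure, so that vector is attained. $\square$

## C Proof for Approximation Guarantees

**Proof of Theorem 3.4.** Write $\Gamma=\Gamma(\lambda,\alpha)$ and define
$$R(u,\mu)=1-u+u^{d+1}+\mu\Big(1-u+\frac{u^{d+1}-1}{d+1}\Big).$$
Over $u\ge0$, this is minimized at $u=((1+\mu)/(d+1+\mu))^{1/d}\le1$, with value $\gamma(\mu)$. In particular, $\gamma$ is concave. Also $0<\gamma(0)\le\Gamma\le1$.

*The bound.* Fix $x\in\mathcal X$, with equilibrium pair $(A,\beta)$. Let $y\in\mathcal Y(x)$ have pair $(A',\beta')$. For every $\mu\in[0,\lambda]$, the objective in (2) is at least
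$$F(y)+\mu\big(f(y)-(1+\alpha)\Phi(x)\big).\tag{5}$$
If $\beta>0$, put $u=\beta'/\beta$. Observation B.1 gives $A'\ge A+\beta^{d+1}(1-u)$. Substituting this and using $R(u,\mu)\ge\gamma(\mu)$ shows that (5) is at least
$$A(1-\mu\alpha)+\beta^{d+1}\Big(\gamma(\mu)-\frac{\mu\alpha}{d+1}\Big).$$
If $\beta=0$, the same bound follows from $A'\ge A$. Choosing the best $\mu$ gives $S(x)\ge\Gamma V(x)$.

Using an equilibrium in (2) gives $S(x)\le V(x)+\lambda\alpha\Phi(x)\le(1+\lambda\alpha)V(x)$. Thus, for every $x\in\mathcal X$,
$$\Gamma V(\hat x)\le S(\hat x)\le S(x)\le(1+\lambda\alpha)V(x).$$

*Tightness.* By concavity of $\gamma$ and the minimax theorem, there is $a\in[0,1]$ with
$$\max_{0\le\mu\le\lambda}\Big[a(1-\mu\alpha)+(1-a)\Big(\gamma(\mu)-\frac{\mu\alpha}{d+1}\Big)\Big]=\Gamma .$$
Take unit demand and three parallel links. The base link has time $1$. The first candidate has time $a+(1-a)y^d$, and the second has constant time $\Gamma/(1+\lambda\alpha)$. The budget allows one candidate.

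If the first candidate is built, then $V=1$. Let $\mathrm{NN}^l=(1+\alpha)\Phi$ at this design. Sending $u$ units over the candidate makes (5) equal to
$$a(1-\mu\alpha)+(1-a)\Big(R(u,\mu)-\frac{\mu\alpha}{d+1}\Big),$$
and $S$ is the minimum over $u\in[0,1]$ of the maximum over $\mu\in[0,\lambda]$. The expression is convex in $u$ and affine in $\mu$, so exchanging the minimum and maximum gives $S=\Gamma$.

If the second candidate is built, let $\mathrm{NN}^l=(1-\alpha)\Phi$. Then $V=\Gamma/(1+\lambda\alpha)$ and again $S=\Gamma$. The empty design, predicted exactly, has $S=V=1$. The first candidate is therefore a minimizer of (2), and its ratio is exactly $(1+\lambda\alpha)/\Gamma$. $\square$
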